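\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{obs}{Observation}[section]

\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\err}{\mathrm{err}}

\title{The Exact Tradeoff Between Multivalid Coverage and Set Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which combinations of conditional coverage and prediction set size can be guaranteed against adversarially chosen data. The coverage requirements we allow range from marginal coverage, through threshold calibration with any given tolerance, to full multivalidity. The size requirement can be any distortion risk measure of the scores in hindsight. We prove that a pair of requirements can be met \emph{if and only if a concave curve lies between them}. It follows that coverage on intersecting groups costs nothing in worst-case size, that exact threshold calibration has a unique best size guarantee (the expected shortfall), and that relaxing calibration improves on it according to an explicit square-root law. One combinatorial algorithm attains the whole frontier. It does so on every group and against arbitrary competing models, and its finite-sample bounds need no smoothness. The matching lower bound converts every dual certificate into a drifting sequence of independent scores.
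\end{abstract}

\section{Introduction}
An online conformal predictor sees features $x_t$, picks a threshold $q_t$, and outputs the labels whose conformal score is at most $q_t$. It errs if the score $s_t$ of the true label exceeds $q_t$. A useful predictor errs rarely and outputs small sets. \citet{mvp} observed that an error rate of $\delta$ on adversarial data means little by itself, since it can be met by alternating between the full set and the empty set. They asked instead for \emph{multivalid} coverage, which also holds conditional on the threshold and on membership in intersecting groups, and they gave an algorithm, MVP, that achieves it. Their evidence that the resulting sets are small is experimental.

Much has since been learned about the rate at which multivalid coverage can be approached. Size is less well understood, and the obvious goal is unreachable: no algorithm can keep its nominal coverage while matching the average size of the best fixed set in hindsight \citep{srinivas}. Which size guarantees, then, are possible? And how much size does each increment of conditional coverage cost?

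We answer both questions. Let $Q_T(u)$ and $S_T(u)$ be the fractions of the first $T$ thresholds and scores that exceed $u$. A size requirement is a function $\phi$, and asks that $Q_T(u)\le\phi(S_T(u))$ for all $u$. In words, if the fixed threshold $u$ would have erred at rate $p$, then we may exceed it on at most a $\phi(p)$ fraction of rounds. A coverage requirement is a function $b$. Split the rounds of a group into cells according to the threshold used. For each $a$, the errors in excess of rate $a$, summed over the cells, may be at most a $b(a)$ fraction of the group. Our results are as follows.

\paragraph{An Exact Characterization:}
The two requirements can be met in the limit against all smooth adversaries if and only if there is a \emph{concave} nondecreasing $\psi:[0,1]\to[0,1]$ with
\begin{equation}\label{eq:main}
\psi\le\phi\qquad\text{and}\qquad\int_a^1(1-\psi(p))\,dp\le b(a)\quad\text{for all }a\in[0,1].
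\end{equation}
Neither $\phi$ nor $b$ is assumed to be convex or concave. One can read $\psi$ as the distribution function of a randomly drawn miscoverage level. With i.i.d.\ scores we could use any distribution, including a point mass at $\delta$, so there calibration and small size do not conflict. The whole effect of the adversary is to force $\psi$ to be concave.

\paragraph{The Price of Threshold Calibration:}
With exact calibration there is a single best size requirement, $\phi(p)=\min\{1,p/\delta\}$. It bounds the average size by the average size needed to cover the hardest $\delta$ fraction of examples. Every multivalid sequence meets it up to discretization and calibration error, so in this sense the sets of MVP cannot be improved. If we tolerate calibration error $\epsilon$, then the fraction $\delta$ can be raised to exactly
\[
\gamma^*=\min\left\{2\delta,\ \delta+\epsilon+\sqrt{\epsilon^2+2\delta\epsilon}\right\}.
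\]
Group-conditional coverage, in contrast, permits the same size guarantees as marginal coverage.

\paragraph{One Lightweight Algorithm:}
A single algorithm, given $\psi$, attains the corresponding point of the frontier. It competes with any $N$ models, whose sets may depend on the features and need not be nested. Its error on a group or cell with $n$ rounds is $\tilde O(\sqrt{\log(N|\cG|)/n})$, where $\cG$ is the collection of groups. A round consists of weight updates, a sort, and a one-dimensional search.

\paragraph{Simple Hard Instances:}
On a suitable scale, the scores in our lower bound are i.i.d.\ noise plus the trend $\ln t$. This is a noisy relative of the sorted sequence in the experiments of \citet{mvp}. We show that whenever \eqref{eq:main} fails, some choice of the noise distribution defeats every algorithm.

\subsection{Additional Related Work}
Adversarial marginal coverage is due to \citet{aci}, and adversarial multivalid coverage to \citet{gupta} and \citet{mvp}. Error bounds that scale with the length of a subsequence and logarithmically with the number of subsequences are known \citep{noarov}. For recent work on multicalibration rates see \citet{hu} and \citet{collina}. These papers do not characterize the sizes that can be attained.

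The closest work is that of \citet{srinivas}, who studies multiplicative approximations to the best fixed interval over a known horizon. Any such approximation must inflate the error rate by a factor that grows with the aspect ratio of the problem, and she gives an algorithm with a nearly optimal factor. We keep the error rate fixed and characterize the benchmarks that are compatible with it. The failure of hindsight benchmarks under long-run constraints goes back to \citet{mannor}, who showed that for a single payoff the convexified benchmark is attainable. We have one payoff for each level $u$, and the difficulty is to show that no non-concave benchmark does better. For i.i.d.\ data, \citet{portfolio} study the convergence of widths, and \citet{liu} and \citet{gui} determine the sublinear costs of enforcing long-run coverage. The costs we study are linear in $T$.

The exactly calibrated end of our frontier has precedents. Pinball loss is linked to expected shortfall by \citet{ru}, and to threshold calibration by \citet{rkr}. The curve $\min\{1,p/\delta\}$ appears in the characterization of distributions of posterior quantiles \citep{yz,kw}, and Observation~\ref{obs:mvp} is an empirical form of that bound.

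We also borrow several tools. Our algorithm is a form of defensive forecasting \citep{defensive}, with multiplicative updates mixed over learning rates \citep{prod,squint}. Randomizing to win ordinal comparisons is an idea of \citet{bellcover}. Lemma~\ref{lem:cert} is a discrete variant of the duality of \citet{dm}. Lemma~\ref{lem:pos} adapts the existence argument of \citet{zermelo} for ratings in a tournament.

\section{Preliminaries}
\subsection{Notation}
We write $[T]=\{1,\dots,T\}$ and $z_+=\max\{z,0\}$. The feature space $\cX$ is infinite, and $\cY$ is the label space. A collection of groups $\cG\subseteq2^\cX$ is always finite and contains $\cX$. The groups containing $x$ form $\cG(x)$. The buckets $B_m(i)=[\frac{i-1}m,\frac im)$ for $i\in[m]$ partition $[0,1]$, with the point $1$ added to the last. We put $G_T=\{t\le T:x_t\in G\}$ and $G_T(i)=\{t\in G_T:q_t\in B_m(i)\}$.

\subsection{Coverage and Size Requirements}
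We use the protocol of \citet{mvp}. In round $t$:
\begin{enumerate}[itemsep=0pt]
\item Knowing the past, the adversary picks $x_t\in\cX$ and a distribution for the score $s_t\in[0,1]$.
\item The learner sees $x_t$ and picks $q_t\in[0,1]$, possibly at random.
\item The score is drawn and revealed, and we set $\err_t=\ind[s_t>q_t]$.
\end{enumerate}
An adversary is \emph{$K$-smooth} if every score distribution it picks has density at most $K$. Define
\[
D_T^G(a)=\sum_{i\in[m]}\Big(\sum_{t\in G_T(i)}(\err_t-a)\Big)_+,\qquad
Q_T(u)=\frac1T\sum_{t\le T}\ind[q_t>u],\qquad
S_T(u)=\frac1T\sum_{t\le T}\ind[s_t>u].
\]
A \emph{budget} is any function $b:[0,1]\to[0,1]$. A \emph{benchmark} is a nondecreasing right-continuous function $\phi:[0,1]\to[0,1]$, extended by $\phi(p)=\phi(1)$ for $p>1$. A \emph{profile} is a continuous concave benchmark.

\begin{definition}[Attainability]\label{def:att}
A pair $(b,\phi)$ is \emph{attainable} if for every $\cG$, $m$, $K$ and $\eta>0$ there are a learner and a time $T_0$ with the following property. Against every $K$-smooth adversary, for all $T\ge T_0$, $G\in\cG$ and $a,u\in[0,1]$,
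\begin{align}
\E[D_T^G(a)]&\le b(a)\,\E|G_T|+\eta T,\label{eq:cov}\\
\E[Q_T(u)]&\le\E[\phi(S_T(u)+\eta)]+\eta.\label{eq:size}
\end{align}
\end{definition}
Like MVP, the learner is not told the horizon. We do not penalize over-coverage, since size is controlled directly. Our algorithm controls it nonetheless (Remark~\ref{rem:two}).

\begin{example}[Budgets]
Setting $b(a)=1$ imposes no constraint at $a$, and we do so wherever a value is not given. The budget $b(0)=\delta$ asks for coverage $1-\delta$ on each group. Adding $b(\delta)=0$ asks for that coverage in each cell, which is one-sided multivalidity. Adding $b(\delta)=\epsilon$ instead allows calibration error $\epsilon$: on a group with error rate exactly $\delta$, the usual $\ell_1$ calibration error is $2D_T^G(\delta)/|G_T|$. Adding $b(\delta')=0$ caps the error rate of every cell at $\delta'$.
\end{example}

\begin{example}[Benchmarks]
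Suppose that the set with threshold $q$ has size $w(q)$, where $w$ is continuous and nondecreasing with $w(0)=0$. Then $Q_T\le\phi\circ S_T$ implies
\[
\frac1T\sum_{t\le T}w(q_t)=\int_0^1Q_T(u)\,dw(u)\le\int_0^1\phi(S_T(u))\,dw(u).
\]
The right side is the distortion risk measure, with distortion $\phi$, of the sizes $w(s_t)$ that were needed in hindsight. Letting $w$ approach a step function gives the converse, so a benchmark is a bound on average size for all $w$ at once. For $\phi(p)=\ind[p\ge\delta]$ the bound is a hindsight $(1-\delta)$-quantile. For $\phi(p)=\min\{1,p/\gamma\}$ it is the \emph{expected shortfall} at level $\gamma$, the mean of the largest $\gamma$ fraction of the $w(s_t)$.
\end{example}

\section{Our Characterization, Algorithm and Analysis}\label{sec:alg}

\begin{theorem}\label{thm:main}
A budget $b$ and a benchmark $\phi$ form an attainable pair if and only if some profile $\psi$ satisfies \eqref{eq:main}.
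\end{theorem}

For instance, the only profile below $\ind[p\ge\delta]$ is $\psi=0$. So the hindsight quantile is incompatible with any positive coverage. Other cases can be computed almost as easily.

\begin{corollary}\label{cor:price}
Let $0<\delta\le\frac12$, $b(0)=\delta$, $b(\delta)=\epsilon$, and $\gamma^*=\min\{2\delta,\delta+\epsilon+\sqrt{\epsilon^2+2\delta\epsilon}\}$. With this budget:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The expected shortfall at level $\gamma\in(0,1]$ is attainable if and only if $\gamma\le\gamma^*$.
\item If $\epsilon=0$, then $\phi$ is attainable if and only if $\phi(p)\ge\min\{1,p/\delta\}$ for all $p$.
\item For $0<p_0\le\delta$, the benchmark equal to $c$ on $[0,p_0)$ and to $1$ on $[p_0,1]$ is attainable if and only if $c\ge p_0/\gamma^*$.
\end{enumerate}
\end{corollary}

At $\delta=0.1$, a tolerance of $\epsilon=0.005$ gives $\gamma^*\approx0.137$, and $\gamma^*$ stops increasing at $\epsilon=0.025$. The optimum in (b) needs no new algorithm:

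\begin{obs}\label{obs:mvp}
Let $E=\sum_i|\sum_{t\in\cX_T(i)}(\err_t-\delta)|$ be the total calibration error of a transcript. Then $Q_T(u)\le(S_T(u)+E/T)/\delta$ whenever $u$ is the left endpoint of a bucket.
\end{obs}
Indeed, if $n$ rounds have $q_t\ge u$, then at least $\delta n-E$ of them are errors, and each of those has $s_t>u$.

\medskip
The algorithm behind the ``if'' direction works in a more general setting. In round $t$ it receives $x_t$ and arbitrary candidate sets $H_{t,1},\dots,H_{t,N}\subseteq\cY$, where $H_{t,N}=\cY$. We add $H_{t,0}=\emptyset$. It also receives a total order $\prec_t$ on $\{0,\dots,N\}$ with $0$ first and $N$ last, such as the order by size. It outputs $H_{t,I_t}$ for some index $I_t$. The adversary chooses $y_t$ without seeing the randomness of round $t$. We write $e_{t,j}=\ind[y_t\notin H_{t,j}]$, and $e^-_{t,j}$ for the same indicator for the immediate predecessor of $j$ under $\prec_t$.

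The algorithm has two parameters. The first is a polygonal profile $\psi(p)=\min_{l\in[L]}(h_l+c_lp)$, with $h_l\in[0,1]$ and $c_l\in[0,C]$. Let $r_\psi(z)$ be the length of the interval $\{p\in[0,1]:\psi(p)<1-z\}$. The second parameter is a nonincreasing $r:[0,1]\to[0,1]$ with $r\ge r_\psi$. In each round we draw $U_t$ uniformly from $[0,1)$ and call $R_t=r(U_t)$ the \emph{nominal level}. For $p<1$ we have $r_\psi(z)>p$ exactly when $\psi(p)<1-z$. Therefore
\begin{equation}\label{eq:level}
\E[(r_\psi(U_t)-a)_+]=\int_a^1(1-\psi(p))\,dp,\qquad\text{and}\qquad 1-z\le\psi(r(z))\ \text{ for }z\ge1-\psi(1).
\end{equation}

For each $G\in\cG$, $j\in[N]$ and $l\in[L]$ we track the following \emph{tests}, whose payoffs lie in $[-1,1]$:
\begin{align*}
V_t^{G,j,+}&=\ind[x_t\in G,\,I_t=j]\,(e_{t,j}-R_t),\\
V_t^{G,j,-}&=\ind[x_t\in G,\,I_t=j]\,(R_t-e^-_{t,j}),\\
V_t^{G,j,l}&=\ind[x_t\in G]\,\big(\ind[j\prec_tI_t]-h_l-c_le_{t,j}\big)/(1+C).
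\end{align*}
Let $\cV$ be the set of these $(L+2)N|\cG|$ tests. A test $V$ is \emph{active} when its leading indicator is $1$, and $n_t(V)$ counts its active rounds up to $t$. Its weight in round $t$ is
\begin{equation}\label{eq:weight}
\omega_t(V)=\sum_{\substack{k\ge1\\2^k-2\le n_{t-1}(V)}}\frac{2^{-k}Z^k_{t-1}(V)}{k(k+1)},\qquad\text{where}\qquad
Z^k_t(V)=\prod_{\substack{\tau\le t\\2^k-2\le n_{\tau-1}(V)}}(1+2^{-k}V_\tau).
\end{equation}
The term $k=1$ is always present, so all weights are positive.

\begin{algorithm}[ht]
\caption{Sized multivalid prediction, SMVP$(\psi,r)$}\label{alg:smvp}
In each round $t=1,2,\dots$:
\begin{enumerate}[itemsep=0pt]
\item Receive $x_t$ and the candidates. For $j\in[N]$ and $l\in[L]$, summing over $G\in\cG(x_t)$, compute
\[
\lambda_j=\sum_G\omega_t(V^{G,j,+}),\quad\nu_j=\sum_G\omega_t(V^{G,j,-}),\quad\mu_{j,l}=\sum_G\frac{\omega_t(V^{G,j,l})}{1+C},\quad\ell_j=\sum_lc_l\mu_{j,l}.
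\]
\item For this round only, renumber the candidates, with their weights, so that $0\prec_t1\prec_t\dots\prec_tN$.
\item Find $j^*\in[N]$ and a probability vector $(\pi_0,\dots,\pi_N)$ with $\pi_0=1-\psi(1)$ such that
\[
\lambda_j\pi_j=\ell_j+\nu_{j+1}\pi_{j+1}\ \text{ for }1\le j<j^*,\qquad\pi_j=0\ \text{ for }j>j^*,
\]
and either $\lambda_{j^*}\pi_{j^*}\le\ell_{j^*}$ or $j^*=N$.
\item Let $z_j=\pi_0+\dots+\pi_j$. Draw $U_t$ and output the first candidate $j$ with $U_t<z_j$.
\item Observe $y_t$ and update the tests.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Fix $\beta\in(0,1)$. Let $\Delta(n)=3\sqrt{n\,(1+\ln(|\cV|\log_2^2(4n)/\beta))}$ and $\Delta(0)=0$. Write $G_T[j]=\{t\in G_T:I_t=j\}$. Against any adversary, with probability at least $1-\beta$, Algorithm~\ref{alg:smvp} satisfies the following for all $T$, $j\in[N]$ and $G\in\cG$ with $G_T\neq\emptyset$:
\begin{gather}
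\sum_{t\in G_T[j]}(e_{t,j}-R_t)\le\Delta(|G_T[j]|),\qquad
\sum_{t\in G_T[j]}(R_t-e^-_{t,j})\le\Delta(|G_T[j]|),\label{eq:algcov}\\
\frac{|\{t\in G_T:j\prec_tI_t\}|}{|G_T|}\le\psi\Big(\frac1{|G_T|}\sum_{t\in G_T}e_{t,j}\Big)+(1+C)\frac{\Delta(|G_T|)}{|G_T|}.\label{eq:algsize}
\end{gather}
Round $t$ takes $O(|\cG(x_t)|NL\log(t+1)+N\log N)$ arithmetic operations.
\end{theorem}

\begin{remark}\label{rem:two}
Take $\psi(p)=\min\{1,p/\delta\}$ and $r\equiv\delta$. Then \eqref{eq:algcov} says that in a cell with $n$ rounds, our sets err at rate at most $\delta+\Delta(n)/n$, while the next smaller candidates would have erred at rate at least $\delta-\Delta(n)/n$. This is a two-sided form of multivalidity that needs no smoothness. By \eqref{eq:algsize} it comes with the benchmark $\min\{1,p/\delta\}$ against every candidate on every group.
\end{remark}

\subsection{Analysis}
Full proofs for this section are in Appendix~\ref{app:alg}. We first need to know that the algorithm is well defined.

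\begin{lemma}\label{lem:exist}
Step 3 has a solution, which can be found in $O(N\log N)$ operations.
\end{lemma}

The equations in Step 3 make the coefficient of each unknown bit $e_{t,j}$ in the weighted payoff vanish or have the right sign. Step 4 pairs smaller sets with higher nominal levels. The remaining terms are then nonpositive, because a concave profile lies below each of its lines.

\begin{lemma}\label{lem:step}
For every history, $x_t$, choice of candidates and label $y_t$, we have $\E_{U_t}[\sum_{V\in\cV}\omega_t(V)V_t]\le0$.
\end{lemma}

A standard betting argument turns this into a bound on every test.

\begin{lemma}\label{lem:bet}
With probability at least $1-\beta$, we have $\sum_{t\le T}V_t\le\Delta(n_T(V))$ for all $V\in\cV$ and all $T$.
\end{lemma}

Theorem~\ref{thm:alg} is Lemma~\ref{lem:bet} written out for the three kinds of test, with a minimum over $l$ in the third. Using a fine grid of thresholds as the candidates gives one direction of Theorem~\ref{thm:main}.

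\begin{lemma}\label{lem:suff}
If a profile satisfies \eqref{eq:main}, then $(b,\phi)$ is attainable.
\end{lemma}

\section{The Matching Lower Bound}\label{sec:lower}
We begin with an informal example, on an unbounded scale. Let the score in round $t$ be $\ln t$ plus a standard exponential variable. At time $\tau$ the hindsight median is about $\ln\tau$. A learner that plays $\ln t+d$, with $d\ge0$, covers with probability $1-e^{-d}$. Its threshold exceeds $\ln\tau$ in the rounds $t>\tau e^{-d}$, and these are also a $1-e^{-d}$ fraction of the first $\tau$. So its coverage is at most $\phi(1/2)$. The bound $\int_0^1\psi\le\psi(1/2)$ is an instance of Jensen's inequality, and the adversary has enforced it without any assumption on $\phi$.

The proof shows that adversaries of this kind enforce all the inequalities that are needed. Full proofs are in Appendix~\ref{app:lower}. The first step extracts a finite witness from the failure of \eqref{eq:main}. For a weight vector $w$ we write $w(A)=\sum_{i\in A}w_i$.

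\begin{lemma}[Certificate]\label{lem:cert}
Suppose that no profile satisfies \eqref{eq:main}. Then there exist
\begin{itemize}[itemsep=0pt]
\item a finite sum $f(p)=\sum_l\xi_l(p-a_l)_+$ with $a_l\in[0,1]$, $\xi_l\ge0$, $a_1=0<\xi_1$ and $f(1)=1$;
\item an integer $k\ge1$, a finite probability vector $w$ with positive entries, and numbers $p_i>0$ and $\kappa_i\in(0,1]$,
\end{itemize}
such that, with $g=f^{-1}:[0,1]\to[0,1]$, $\Gamma(z)=\int_0^zg$ and $\bar b=\sum_l\xi_lb(a_l)$,
\begin{gather}
\sum_{i\in A}w_ip_i>\Gamma(w(A))\quad\text{for every nonempty }A,\label{eq:c1}\\
\Phi:=\sum_i\frac{w_i}{\kappa_i}\,\phi\Big(\kappa_ip_i+\frac1k\Big)<1-\bar b.\label{eq:c2}
\end{gather}
\end{lemma}

The second step builds the noise distribution. For a vector $v$ of nonnegative offsets, define
\[
F_v(y)=\sum_iw_i\min\{1,e^{v_i-y}\},\qquad\sigma_v(y)=g(F_v(y)),\qquad P_i(v)=\int_0^\infty e^{-y}\sigma_v(v_i+y)\,dy.
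\]
The noise will have survival function $\sigma_v$. Under a logarithmic trend, $P_i(v)$ is the hindsight error rate of the level that lies $v_i$ above the current value of the trend.

\begin{lemma}[Offsets]\label{lem:pos}
If \eqref{eq:c1} holds, then there is $v\ge0$ with $P_i(v)\le p_i$ for all $i$.
\end{lemma}

In the third step we average the size requirement over these moving levels, in logarithmic time. The factors $\kappa_i$ are realized by the adversary's option to stop and dilute the past with easy rounds.

\begin{lemma}[Drift]\label{lem:wave}
If a certificate as in Lemma~\ref{lem:cert} exists, then $(b,\phi)$ is not attainable. This holds even against oblivious adversaries whose scores are independent.
\end{lemma}

Lemmas~\ref{lem:suff}, \ref{lem:cert} and~\ref{lem:wave} together prove Theorem~\ref{thm:main}. The only groups used in Lemma~\ref{lem:wave} are time windows. If calibration is not required, then even these can be dropped, which is why group-conditional coverage is free.

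\begin{corollary}\label{cor:marg}
Let $b(0)=\delta$ be the only constraint. The attainable benchmarks are those lying above a profile with $\int_0^1\psi\ge1-\delta$. This is true whether \eqref{eq:cov} is required for all groups or only for $G=\cX$.
\end{corollary}

\begin{remark}
The characterization is asymptotic and horizon-free, and it concerns guarantees that hold for every smoothness constant and every size function. A learner that fixes the horizon, the constant $K$ or one size function in advance may be able to do more. We make no claim about those variants, or about optimality of the rates in Theorem~\ref{thm:alg}.
\end{remark}

\appendix
\section{Omitted Proofs from Section \ref{sec:alg}}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Take $j^*\in[N]$ and $y\in[0,\ell_{j^*}/\lambda_{j^*}]$, allowing any $y\ge0$ when $j^*=N$. Set $\pi_{j^*}=y$ and $\pi_j=0$ for $j>j^*$. Compute $\pi_{j^*-1},\dots,\pi_1$ from the equations of Step 3. All entries are nonnegative, and $\sum_{j\ge1}\pi_j$ is an increasing affine function of $y$.

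The pairs $(j^*,\ell_{j^*}/\lambda_{j^*})$ and $(j^*+1,0)$ give the same vector. So as $(j^*,y)$ increases lexicographically, the sum increases continuously from $0$ to $\infty$, and at some point it equals $\psi(1)$. We find this point by a binary search over $j^*$, at cost $O(N)$ per step, and then one linear equation in $y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Use the numbering of Step 2 and drop the index $t$, so that $e_0=1$ and $e_N=0$. Let $\bar R_j=\int_{z_{j-1}}^{z_j}r(z)\,dz$, and put $\pi_{N+1}=\nu_{N+1}=\bar R_{N+1}=0$. The expectation equals
\[
\sum_{j=1}^N\Big[\lambda_j(\pi_je_j-\bar R_j)+\nu_j(\bar R_j-\pi_je_{j-1})+\sum_l\mu_{j,l}(1-z_j-h_l-c_le_j)\Big].
\]
The term $\nu_1(\bar R_1-\pi_1e_0)$ is nonpositive because $r\le1$. The other terms sum to $\sum_{j=1}^NA_j$, where
\[
A_j=(\lambda_j\pi_j-\nu_{j+1}\pi_{j+1}-\ell_j)\,e_j-\lambda_j\bar R_j+\nu_{j+1}\bar R_{j+1}+\sum_l\mu_{j,l}(1-z_j-h_l).
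\]

\emph{Case (i): $j<j^*$.} The coefficient of $e_j$ is zero. Since $r$ is nonincreasing, $\bar R_j\ge\pi_jr(z_j)$ and $\bar R_{j+1}\le\pi_{j+1}r(z_j)$. Since $z_j\ge\pi_0=1-\psi(1)$, \eqref{eq:level} gives $1-z_j\le\psi(r(z_j))\le h_l+c_lr(z_j)$ for every $l$. Hence
\[
A_j\le r(z_j)\,(-\lambda_j\pi_j+\nu_{j+1}\pi_{j+1}+\ell_j)=0.
\]

\emph{Case (ii): $j\ge j^*$.} Here $z_j=1$ and $\pi_{j+1}=\bar R_{j+1}=0$. As $h_l\ge0$, we get $A_j\le(\lambda_j\pi_j-\ell_j)e_j$. Either $\lambda_j\pi_j\le\ell_j$, or $j=N$ and $e_j=0$. So $A_j\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bet}]
Let
\[
W_t=\frac1{|\cV|}\sum_{V\in\cV}\sum_{k\ge1}\frac{Z_t^k(V)}{k(k+1)}.
\]
Then $W_0=1$, and \eqref{eq:weight} gives $W_t-W_{t-1}=|\cV|^{-1}\sum_V\omega_t(V)V_t$. By Lemma~\ref{lem:step}, $W$ is a nonnegative supermartingale. Ville's inequality says that $\sup_tW_t\le1/\beta$ with probability at least $1-\beta$. On this event $Z^k_T(V)\le|\cV|k(k+1)/\beta$ for all $V$, $k$ and $T$.

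Fix $V$ and $T$. Let $n=n_T(V)$, which we may assume is positive. We have $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, and the product $Z_T^k(V)$ omits fewer than $2^k$ active rounds. Therefore
\[
\sum_{t\le T}V_t\le2^{-k}n+2^k\big(1+\ln(|\cV|k(k+1)/\beta)\big).
\]
Let $M=1+\ln(|\cV|\log_2^2(4n)/\beta)$. If $n\le M$, then the sum is at most $n\le\sqrt{nM}$. Otherwise choose $k\ge1$ with $2^{-k}\le\sqrt{M/n}<2^{1-k}$. Then $k+1\le\log_2(4n)$, so the right side is at most $\sqrt{nM}+2\sqrt{nM}=\Delta(n)$.
\end{proof}

Each test stores $O(\log(t+1))$ products, and only the tests of groups in $\cG(x_t)$ are read or changed in round $t$. With Lemma~\ref{lem:exist}, this gives the running time in Theorem~\ref{thm:alg}.

\begin{proof}[Proof of Lemma~\ref{lem:suff}]
Let $\psi$ satisfy \eqref{eq:main}, and fix $\cG,m,K$ and $\eta\in(0,1)$. Let $\tilde\psi$ be the minimum of the constant $\psi(1)$ and of supporting lines of $\psi$ at the multiples of $\eta$ in $(0,1)$. These lines have intercepts in $[0,1]$ and slopes in $[0,C]$ for some $C$. For each $p$, either one of these multiples lies in $[p,p+\eta]$ or $p+\eta\ge1$. Hence
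\[
\psi(p)\le\tilde\psi(p)\le\psi(p+\eta)\le\phi(p+\eta).
\]
Take an integer $N>3CK/\eta$ and $\beta=\eta/3$. Run SMVP$(\tilde\psi,r_{\tilde\psi})$ on the sets with thresholds $j/N$, ordered by $j$, and play $q_t=I_t/N$. By smoothness, threshold $0$ errs almost surely, just as the empty set does.

\emph{Coverage.} Each $G_T(i)$ is a union of cells $G_T[j]$ with $0\le j\le N$. When $I_t=0$ we have $R_t=1$. So on the event of Theorem~\ref{thm:alg}, subadditivity of $z\mapsto z_+$ gives
\[
D_T^G(a)\le\sum_{j=0}^N\Big(\sum_{t\in G_T[j]}(\err_t-a)\Big)_+\le\sum_{t\in G_T}(R_t-a)_++N\Delta(T).
\]
The level $R_t$ is independent of $x_t$. By \eqref{eq:level}, $\tilde\psi\ge\psi$ and \eqref{eq:main}, we get
\[
\E[D_T^G(a)]\le b(a)\,\E|G_T|+N\Delta(T)+\beta T.
\]
Since $\Delta(T)=o(T)$, this proves \eqref{eq:cov} for large $T$.

\emph{Size.} Let $j=\lfloor uN\rfloor$, so that $q_t>u$ implies $I_t>j$. For $j\ge1$, \eqref{eq:algsize} gives
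\[
\E[Q_T(u)]\le\E[\tilde\psi(S_T(j/N))]+(1+C)\Delta(T)/T+\beta.
\]
The same bound holds for $j=0$, because $\Pr[I_t>0]=\tilde\psi(1)$ and $S_T(0)=1$ almost surely. By smoothness, $\E|S_T(j/N)-S_T(u)|\le K/N$. As $\tilde\psi$ is $C$-Lipschitz, the first term on the right is at most $\E[\phi(S_T(u)+\eta)]+\eta/3$. This proves \eqref{eq:size} for large $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
We apply Theorem~\ref{thm:main}.

(a) The benchmark is itself a profile, so it is the best choice of $\psi$. The constraints read $\gamma/2\le\delta$ and $(\gamma-\delta)_+^2/(2\gamma)\le\epsilon$. Together they say $\gamma\le\gamma^*$.

(b) The constraint at $a=\delta$ forces $\psi(\delta)=1$. Concavity and $\psi(0)\ge0$ then give $\psi(p)\ge\min\{1,p/\delta\}$. The converse follows from (a).

(c) Sufficiency follows from (a). Suppose that $c<p_0/\gamma^*$ and that $\psi$ satisfies \eqref{eq:main}. By continuity $\psi(p_0)\le c$. By concavity $\psi(p)\le cp/p_0<p/\gamma^*$ for $p\ge p_0$.

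If $\gamma^*<2\delta$, then $\psi\le\min\{1,p/\gamma^*\}$ on $[\delta,1]$, with strict inequality near $\gamma^*$. So $\int_\delta^1(1-\psi)>(\gamma^*-\delta)^2/(2\gamma^*)=\epsilon$, a contradiction.

If $\gamma^*=2\delta$, then Jensen's inequality gives $\int_0^{2\delta}\psi\le2\delta\psi(\delta)<\delta$. So $\int_0^1(1-\psi)>\delta$, again a contradiction.
\end{proof}

\section{Omitted Proofs from Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
By Helly's selection theorem, every sequence of profiles has a pointwise convergent subsequence. The limit is concave and nondecreasing, hence continuous on $(0,1]$. It becomes a profile when its value at $0$ is replaced by its right limit. This change preserves the inequality $\psi\le\phi$, since $\phi$ is right-continuous. In particular, the set $\cK$ of profiles below $\phi$ is compact in $L^1$. It is also convex, and it contains $0$.

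\paragraph{Step 1: One coverage constraint.}
Each constraint $\int_a^1(1-\psi)\le b(a)$ defines a closed subset of $\cK$, and these subsets have empty intersection. So finitely many of them, at points $a_1=0,a_2,\dots$, already have empty intersection. The image of $\cK$ under
\[
\psi\mapsto\Big(\int_{a_l}^1(1-\psi)-b(a_l)\Big)_l
\]
is compact, convex and disjoint from the nonpositive orthant. Strict separation gives a vector $\xi\ge0$ whose inner product with every point of this image is positive. By compactness this remains true if we increase $\xi_1$ slightly. Now rescale $\xi$ so that $f(1)=1$. Since $\sum_l\xi_l\int_{a_l}^1(1-\psi)=1-\int_0^1\psi\,df$, we have
\begin{equation}\label{eq:sep}
\int_0^1\psi\,df<1-\bar b\qquad\text{for all }\psi\in\cK.
\end{equation}
The function $f$ has slope at least $\xi_1$. So $g$ is well defined and $1/\xi_1$-Lipschitz, and $\xi_1\le1$.

\paragraph{Step 2: A finite linear program.}
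Let $H(z)=\int_0^1\min\{p,z\}\,df(p)$, so that $H(0)=0$ and $H'=1-f$. For an integer $k$, consider the functions
\[
\psi(p)=c_0+\sum_{j\in[k]}c_j\min\{p,j/k\},\qquad c_0,\dots,c_k\ge0.
\]
Among them, maximize $\int\psi\,df=c_0+\sum_jc_jH(j/k)$ subject to $\psi(i/k)\le\phi((i+2)/k)$ for $i\in[k]$. This program is feasible and bounded. Every feasible $\psi$ is a profile with $\psi(p)\le\phi(p+3/k)$ for all $p$.

If the value were at least $1-\bar b$ for every $k$, then a subsequential limit of maximizers would lie in $\cK$, by right-continuity of $\phi$, and would violate \eqref{eq:sep}. So fix $k$ for which the value is less than $1-\bar b$. By linear programming duality there is $\tilde w\ge0$ with
\[
\sum_i\tilde w_i\ge1,\qquad\sum_i\tilde w_i\frac{\min\{i,j\}}k\ge H\Big(\frac jk\Big)\ \text{ for }0\le j\le k,\qquad\sum_i\tilde w_i\,\phi\Big(\frac{i+2}k\Big)<1-\bar b.
\]
Discard the indices with $\tilde w_i=0$, and put $\tilde p_i=(i+1)/k$. For $z\in(\frac jk,\frac{j+1}k]$ with $0\le j<k$, we have $\min\{\tilde p_i,z\}\ge\min\{i,j\}/k+(z-j/k)$. Since $H'<1$ on $(0,1]$, it follows that
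\begin{equation}\label{eq:dom}
\sum_i\tilde w_i\min\{\tilde p_i,z\}\ge H(j/k)+z-j/k>H(z).
\end{equation}

\paragraph{Step 3: Normalization.}
The function $p^*\mapsto\sum_i\tilde w_i\tilde p_i/\max\{\tilde p_i,p^*\}$ is continuous, is at least $1$ at $p^*=0$, and tends to $0$ as $p^*\to\infty$. Choose $p^*$ at which it equals $1$, and set
\[
p_i=\max\{\tilde p_i,p^*\},\qquad\kappa_i=\tilde p_i/p_i,\qquad w_i=\kappa_i\tilde w_i.
\]
Then $w$ is a probability vector and $\Phi=\sum_i\tilde w_i\phi((i+2)/k)$. This proves \eqref{eq:c2}.

We claim that $\sum_iw_i\min\{p_i,z\}>H(z)$ for all $z\in(0,1]$. If $z\ge p^*$, then the sum agrees term by term with the left side of \eqref{eq:dom}. If $z<p^*$, then it equals $z$, and $z>H(z)$.

Given a nonempty $A$, apply the claim at $z=g(w(A))$:
\[
\sum_{i\in A}w_ip_i+z(1-w(A))\ge\sum_iw_i\min\{p_i,z\}>H(z)=\int_0^1\min\{g(y),z\}\,dy=\Gamma(w(A))+z(1-w(A)).
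\]
This proves \eqref{eq:c1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
For $v\ge0$ define
\[
\Psi(v)=\sum_iw_ip_iv_i-\int_0^\infty\Gamma(F_v(y))\,dy.
\]
The function $\Gamma$ is $1$-Lipschitz, and $\int_0^\infty|F_v-F_{v'}|\le\sum_iw_i|v_i-v_i'|$. So $\Psi$ is continuous.

Let $A_y=\{i:v_i>y\}$. The difference $F_v(y)-w(A_y)=\sum_{i\notin A_y}w_ie^{v_i-y}$ is nonnegative and integrates to $1$ over $y\ge0$. Hence
\[
\Psi(v)\ge-1+\int_0^\infty\Big(\sum_{i\in A_y}w_ip_i-\Gamma(w(A_y))\Big)dy\ge-1+c\max_iv_i,
\]
where $c>0$ is the smallest gap in \eqref{eq:c1}. So $\Psi$ attains its minimum at some $v\ge0$.

By dominated convergence, the right partial derivative of $\Psi$ in $v_i$ is
\[
w_ip_i-\int_{v_i}^\infty g(F_v(y))\,w_ie^{v_i-y}\,dy=w_i\,(p_i-P_i(v)).
\]
At the minimum this is nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:wave}]
Take $v$ from Lemma~\ref{lem:pos}, and write $F=F_v$ and $\sigma=\sigma_v$. By \eqref{eq:c2} we can fix an integer $J$ such that $\Lambda=\ln J$ satisfies
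\begin{equation}\label{eq:J}
\Lambda\,(1-\bar b-\Phi)>3.
\end{equation}

\paragraph{The adversary.}
Take integers $m$ and $n$, a multiple $t_0$ of $n$, and $t_1=Jt_0$. For $q\in[0,1]$ put $\hat q=-\ln(2(1-q))\in[-\ln2,\infty]$. For real $\tau$ put $\theta_\tau=\ln(\tau/t_0)$. The scores are independent. In the \emph{drifting} rounds $t_0<t\le t_1$,
\[
\Pr[s_t>q]=\sigma(\hat q-\theta_t)=g\Big(\sum_iw_i\min\{1,\ 2(1-q)e^{v_i}t/t_0\}\Big).
\]
All other rounds are \emph{quiet}, with $s_t$ uniform on $[0,\frac12]$. This adversary is $K$-smooth for $K=2Je^{\max_iv_i}/\xi_1$, which does not depend on $m$, $n$ or $t_0$.

Split the drifting rounds into the windows
\[
W_h=\{t:ht_0/n<t\le(h+1)t_0/n\},\qquad n\le h<Jn.
\]
The feature $x_t$ names the window of $t$, or says that $t$ is quiet. Let $\cG$ consist of $\cX$ and one group for each window.

Suppose that $(b,\phi)$ is attainable. Fix $\eta\le1/(2k)$, take the learner and $T_0$ from Definition~\ref{def:att}, and let $t_0\ge T_0$. Below, $o(1)$ refers to $t_0\to\infty$ with everything else fixed. For a drifting round define $d_t=\hat q_t-\theta_t$ and $\rho_t=\sigma(d_t)=\Pr[\err_t=1\mid q_t]$. Since $f\circ\sigma=F$,
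\begin{equation}\label{eq:identity}
1-f(\rho_t)=\sum_iw_i\,(1-e^{v_i-d_t})_+.
\end{equation}

\paragraph{Step 1: What the size requirement implies.}
Fix $i$ and a real $\tau\in[t_0,t_1]$. Let $u\ge\frac12$ be the level with $\hat u=\theta_\tau+v_i$. Let $M_i(\tau)$ be the number of drifting rounds $t\le\tau$ with $q_t>u$.

Consider a second adversary, which agrees with the first through round $\lfloor\tau\rfloor$ and is quiet afterwards. It is $K$-smooth, and $M_i(\tau)$ has the same law under both. Run it until $T=\lceil\tau/\kappa_i\rceil$. Quiet scores never exceed $u$, so
\[
\E[TS_T(u)]=\sum_{t_0<t\le\tau}\sigma\big(v_i+\ln(\tau/t)\big)\le1+\int_0^\tau\sigma\big(v_i+\ln(\tau/t)\big)\,dt=1+\tau P_i(v).
\]
Here we used that the summand is nondecreasing in $t$ and at most $1$. Thus $\E[S_T(u)]\le\kappa_ip_i+1/t_0$. The variance of $S_T(u)$ is at most $1/t_0$. By Chebyshev's inequality, $S_T(u)+\eta\le\kappa_ip_i+1/k$ with probability $1-o(1)$. Since $M_i(\tau)\le TQ_T(u)$, requirement \eqref{eq:size} yields, uniformly in $\tau$,
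\begin{equation}\label{eq:M}
\frac{\E[M_i(\tau)]}\tau\le\frac{\phi(\kappa_ip_i+1/k)+\eta}{\kappa_i}+o(1).
\end{equation}

From now on we use only the first adversary. A drifting round $t$ is counted in $M_i(\tau)$ exactly when $t\le\tau<te^{d_t-v_i}$. The integral of $\tau^{-2}$ over this range is $(1-e^{v_i-d_t})_+/t$, and the part beyond $t_1$ contributes at most $1/t_1$. Summing over $t$ gives
\[
\int_{t_0}^{t_1}\frac{M_i(\tau)}{\tau^2}\,d\tau\ge\sum_{t_0<t\le t_1}\frac{(1-e^{v_i-d_t})_+}t-1.
\]
Multiply by $w_i$, sum over $i$, and take expectations. By \eqref{eq:identity} and \eqref{eq:M},
\begin{equation}\label{eq:one}
\E\sum_{t_0<t\le t_1}\frac{1-f(\rho_t)}t\le1+\Lambda\Big(\Phi+\frac\eta{\min_i\kappa_i}\Big)+o(1).
\end{equation}

\paragraph{Step 2: What the coverage requirement implies.}
The function $\sigma(\hat q-\theta)$ is $K$-Lipschitz in $q$ and $1/\xi_1$-Lipschitz in $\theta$. Within a window, $\theta_t$ varies by at most $1/n$. Put $\zeta=K/m+1/(\xi_1n)$. Then there are deterministic numbers $\rho_{h,j}$ such that $|\rho_t-\rho_{h,j}|\le\zeta$ whenever $t\in W_h$ and $q_t\in B_m(j)$. For any $a\in[0,1]$, it follows that
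\[
\sum_{t\in W_h}(\rho_t-a)_+\le\zeta|W_h|+\sum_{j:\,\rho_{h,j}>a}\ \sum_{t\in W_h}\ind[q_t\in B_m(j)]\,(\rho_t-a).
\]
Replacing $\rho_t$ by $\err_t$ in the double sum does not change its expectation. After this replacement the double sum is at most $D^G_{t_1}(a)$, where $G$ is the group of $W_h$. Apply \eqref{eq:cov} with $T=t_1=Jn|W_h|$ at each $a_l$, multiply by $\xi_l$, and sum over $l$. With $\Xi=\sum_l\xi_l$, we obtain
\[
\E\sum_{t\in W_h}f(\rho_t)\le|W_h|\,\big(\bar b+\Xi(\zeta+\eta Jn)\big).
\]
On $W_h$ we have $1/t\le1/(h|W_h|)$, and $\sum_{h=n}^{Jn-1}1/h\le\Lambda+1$. As $f\ge0$, this gives
\begin{equation}\label{eq:two}
\E\sum_{t_0<t\le t_1}\frac{f(\rho_t)}t\le(\Lambda+1)\big(\bar b+\Xi(\zeta+\eta Jn)\big).
\end{equation}

\paragraph{Step 3: The contradiction.}
The left sides of \eqref{eq:one} and \eqref{eq:two} add up to $\sum_{t_0<t\le t_1}1/t$, which is at least $\Lambda-1$. The resulting inequality does not involve the learner. Let $t_0\to\infty$, then $\eta\to0$, and then $m,n\to\infty$. We get
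\[
\Lambda-1\le1+\Lambda\Phi+(\Lambda+1)\bar b.
\]
Since $\bar b<1$ by \eqref{eq:c2}, this gives $\Lambda(1-\bar b-\Phi)<3$, which contradicts \eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:marg}]
Lemma~\ref{lem:suff} gives attainability with all groups. Conversely, suppose that no profile below $\phi$ has $\int_0^1\psi\ge1-\delta$. Then \eqref{eq:sep} holds with $f(p)=p$ and $\bar b=\delta$, so the proof of Lemma~\ref{lem:cert} yields a certificate with this $f$.

In the proof of Lemma~\ref{lem:wave}, groups were used only for \eqref{eq:two}. Let $E_\tau=\sum_{t\le\tau}\err_t$. Marginal coverage gives $\E[E_\tau]\le(\delta+\eta)\tau$ for $\tau\ge t_0$. Writing $1/t=1/t_1+\int_t^{t_1}\tau^{-2}\,d\tau$, we get
\[
\E\sum_{t_0<t\le t_1}\frac{\rho_t}t\le\frac{\E[E_{t_1}]}{t_1}+\int_{t_0}^{t_1}\frac{\E[E_\tau]}{\tau^2}\,d\tau\le(\Lambda+1)(\delta+\eta).
\]
This replaces \eqref{eq:two}, and Step 3 is unchanged.
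\end{proof}

\end{document}
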